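# The Rank of Noise: a Sharp Depth Threshold for Learning with Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In deep fully connected ReLU networks, $L_2$-regularization penalizes a nonlinear notion of rank. We determine when this bias can separate signal from label noise. Let $q$ be the fraction of the loss explained by the inputs: $R^2$ in regression, $I(X;Y)/H(Y)$ in classification. For every Lipschitz target, the global minima of a wide network trained on $N$ samples change behavior at depth $\gamma\log N/\log(1/q)$. Below this depth, a suitable ridge learns the target. Above it, every ridge yields either an almost constant function or one that fits the noise. We prove that $\gamma=4$ in dimension one and $\gamma=1$ in growing dimension, and we locate the transition up to a factor $1+3/d$ in dimension $d$. Well below the threshold, the optimally tuned regression error at depth $L$ is $(LN^{1/L})^{-\Theta(1)}$ for every target. For a linear target in dimension one we find its exact asymptotics. Finally, under noise the true rank is recovered only up to depths of order $\sqrt{\log N}$.

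## 1 Introduction

A common way to describe the implicit bias of a network is through the global minima of the regularized loss
$$\mathcal L_\lambda(\mathbf W)=T(f_{\mathbf W})+\frac{\lambda}{L}\|\mathbf W\|^2,$$
where $T$ is the training loss and $L$ the depth. Jacot (2023a) showed that at large depth $\|\mathbf W\|^2/L$ behaves like a rank of $f_{\mathbf W}$. For noiseless labels, that work suggests that the rank of the target is recovered up to depths of order $\log N$.

In linear models, a rank penalty is useful because signal has low rank and noise does not. We ask whether the nonlinear rank separates them too, and at what rate.

The answer comes from computing the rank that the network assigns to noise. Any Lipschitz target can be approximated with $\|\mathbf W\|^2/L\approx1$. Fitting $N$ noisy labels costs $\|\mathbf W\|^2/L\approx N^{\gamma/L}$, because all the labels can share a single path through the depth of the network. Write $H_0$ for the loss of the best constant and $H_*$ for the Bayes loss. Three solutions then compete:

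| solution | training loss | $\Vert\mathbf W\Vert^2/L$ |
|---|---|---|
| constant | $H_0$ | $0$ |
| learns the target | $H_*$ | $1$ |
| memorizes | $0$ | $N^{\gamma/L}$ |

The second is the best of the three for some $\lambda$ exactly when $N^\gamma q^L>1$, where $q=1-H_*/H_0$.

### 1.1 Contributions

We prove that this comparison describes the global minima, for the square loss and the cross-entropy (Theorem 1 and Corollary 1). Our bounds on the critical depth depend on the target only through $q$, and not through its rank or smoothness.

We then study regression below the critical depth. We bound the optimally tuned error from both sides for every target (Theorem 2). For a linear target at large fixed depth, the error is $N^{-a/L}$, with $a$ close to $2$ in high dimension. In dimension one we obtain the test error with its leading constant (Theorem 3).

We show that rank recovery is possible when $L\le c\sqrt{\log N}$ and impossible when $L\ge C\sqrt{\log N}$ (Theorem 4). Finally, we show that accurate *local* minima persist far beyond the critical depth (Proposition 4).

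### 1.2 Related Works

The closest works are Jacot (2023a,b) and Timor et al. (2023), from which we take the idea of extending a network by scalar layers. The relation between weight decay and the product of the layer norms is used by Neyshabur et al. (2015). Liu et al. (2020) observed that it weakens weight decay in deep networks. Ziyin & Ueda (2022) found a discontinuous transition to the zero solution in deep linear networks. These works do not determine when a target can be learned under noise.

Golowich et al. (2018) give generalization bounds under a norm constraint. Parkinson et al. (2024) give learning guarantees for points on the Pareto frontier of loss and norm. Our results show that the penalized problem can skip all the accurate points of this frontier.

For deep *parallel* networks with weight decay, Zhang & Wang (2023) prove in-sample error bounds that approach the minimax rate as the depth grows. In the same metric, depth has the opposite effect on fully connected networks.

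## 2 Preliminaries

### 2.1 Fully Connected DNNs

A network of depth $L$ maps $x\in\Omega=[0,1]^d$ to $f_{\mathbf W}(x)=\tilde\alpha_L(x)\in\mathbb R^m$, where
$$\alpha_0(x)=x,\qquad \tilde\alpha_\ell=W_\ell\alpha_{\ell-1}+b_\ell,\qquad \alpha_\ell=\sigma(\tilde\alpha_\ell),\qquad\sigma(t)=\max\{t,0\}.$$
The hidden widths are arbitrary integers $n_\ell\ge N+1$. The norm $\|\mathbf W\|$ includes the biases. Set
$$r(\mathbf W)=\|\mathbf W\|^2/L,\qquad P(\mathbf W)=\prod_{\ell=1}^L\|W_\ell\|_F .$$
The inequality of arithmetic and geometric means gives
$$\mathrm{Lip}(f_{\mathbf W})\le P\le r^{L/2}.\tag{1}$$
For $\lambda>0$ the loss $\mathcal L_\lambda=T+\lambda r$ has global minima. We write $\hat f,\hat r,\hat P$ for the quantities attached to any one of them, and we put $\mu=\lambda/L$.

For a finite piecewise linear function (FPLF) $f$, $\mathrm{Rank}_J f$ is the largest rank of its Jacobian. $\mathrm{Rank}_{BN}f$ is the smallest inner dimension of a factorization into two FPLFs. We use three facts from Jacot (2023a, Propositions 3 and 5, Appendix E.2).

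- **(J1)** The singular values of the Jacobian satisfy $\sum_i s_i(Jf_{\mathbf W}(x))^{2/L}\le r(\mathbf W)$.
- **(J2)** For large $L$, an FPLF with $\mathrm{Rank}_{BN}=k$ is represented on $\Omega$ with bounded widths and $\|\mathbf W\|^2\le kL+C$.
- **(J3)** At a local minimum, $\|W_{\ell+1}\|_F^2=\|W_\ell\|_F^2+\|b_\ell\|^2$.

### 2.2 Noisy Data

The inputs $x_1,\dots,x_N$ are either i.i.d. uniform on $\Omega$ or the centers of a regular grid of $N$ cubes. The target $f^*:\Omega\to\mathbb R^m$ is Lipschitz. We consider two tasks.

- **Regression.** The labels are $y_i=f^*(x_i)+\xi_i$ and $T$ is the mean squared error. The $\xi_i$ are i.i.d., centered, sub-Gaussian and independent of the inputs, with $\mathbb E\|\xi_i\|^2=\tau^2>0$. Here $H_*=\tau^2$ and $H_0=\tau^2+\mathrm{Var}f^*$.
- **Classification.** The labels are drawn independently from $p^*(x_i)=\mathrm{softmax}f^*(x_i)$ and $T$ is the mean cross-entropy. Here $H_*=H(Y|X)$ and $H_0=H(Y)$.

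We assume $q=1-H_*/H_0\in(0,1)$.

The excess loss of $f$ at $x$ is $\|f(x)-f^*(x)\|^2$ in regression and $\mathrm{KL}(p^*(x)\,\|\,\mathrm{softmax}f(x))$ in classification. Its average over the $x_i$ is the *in-sample error* $\mathcal E_N(f)$, the excess loss on fresh labels at the same inputs. Its integral over $\Omega$ is the *test error* $\mathcal E(f)$.

Throughout, $N\to\infty$ and $L$ may depend on $N$. Statements hold with probability tending to one, and $o(1)$ terms are uniform in $\lambda$ and in the choice of minimum. Constants $c,C>0$ may change from line to line, but never depend on $N$, $L$, $\lambda$ or the widths.

Let $\langle u,v\rangle_N=\frac1N\sum_i u(x_i)\cdot v(x_i)$. Set $\zeta_i=2\xi_i$ in regression and $\zeta_i=e_{y_i}-p^*(x_i)$ in classification. Expanding the loss gives
$$T(f)=T(f^*)+\mathcal E_N(f)-\langle\zeta,f-f^*\rangle_N,\qquad T(f^*)=H_*+o(1).\tag{2}$$
Moreover,
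$$T(f^*)-T(f)\le C\sqrt{\mathcal E_N(f)}.\tag{3}$$
In regression this is the Cauchy–Schwarz inequality. In classification it follows from $\log t\le t-1$ and Pinsker's inequality, since $p^*$ is bounded away from zero.

## 3 The Critical Depth

Define
$$\gamma_+=1+\frac3d,\qquad \gamma_-=\begin{cases}4&d=1,\\ 1&d\ge2.\end{cases}$$
The two exponents agree when $d=1$ and in the limit $d\to\infty$.

### 3.1 Cost of Signal and Cost of Noise

The following propositions are proved in Appendices A and B. The first approximates any target with $r$ close to $1$.

**Proposition 1.** *There is a constant $C$ such that, for $L\ge4$ and deterministic $CN^{-1/d}\le\epsilon\le1/2$, some network satisfies*
$$r\le\epsilon^{-C/L},\qquad T(f_{\mathbf W})\le T(f^*)+C\epsilon^2+\epsilon^{-C}N^{-1/(d+3)}.$$

The second bounds the cost of memorization.

**Proposition 2.** *For every $\eta>0$ there is a constant $C_\eta$ such that, for $L\ge4$, some network satisfies*
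$$T(f_{\mathbf W})\le\eta,\qquad r\le (C_\eta N^{\gamma_+})^{1/L}.$$
*For scalar regression on the grid with bounded noise, one may take $\eta=0$.*

The third shows that much cheaper networks cannot fit noise. Call $\mathbf W$ *admissible* if $T(f_{\mathbf W})\le T(0)$. Every global minimum is admissible.

**Proposition 3.** *Let $\kappa=dL^{3/2}N^{-1/2}\log N$. The following hold simultaneously for all admissible $\mathbf W$.*

1. $|\langle\zeta,f_{\mathbf W}-f^*\rangle_N|\le\kappa(1+P)$.
2. *In regression with $d=1$, $|\langle\zeta,f_{\mathbf W}-f^*\rangle_N|\le Z\,\big((1+P)/N^2\big)^{1/4}$, where $Z\ge1$ depends only on the data and is bounded in probability.*
3. *For fixed $\gamma<\gamma_-$ and $L\le\log^2N$, if $r\le N^{\gamma/L}$ then $T(f_{\mathbf W})\ge H_*-o(1)$.*
4. $|\mathcal E(f_{\mathbf W})-\mathcal E_N(f_{\mathbf W})|\le C(1+P)^2N^{-1/(d+3)}$.

### 3.2 The Threshold

Call a network *flat* if $\sqrt d\,P\le1/L$. The output of a flat network varies by at most $1/L$ on $\Omega$.

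**Theorem 1.** *Consider either task and let $L\to\infty$.*

*(a) If $\limsup \frac{L}{\log N}<\frac{\gamma_-}{\log(1/q)}$, there is a fixed $\lambda>0$ for which all global minima satisfy $\mathcal E_N(\hat f)\to0$, $\mathcal E(\hat f)\to0$ and $\hat r\to1$.*

*(b) If $\liminf \frac{L}{\log N}>\frac{\gamma_+}{\log(1/q)}$, then for all $\lambda>0$ simultaneously, every global minimum is flat or satisfies*
$$T(\hat f)\le H_0\big(1-q^{\,1-\gamma_-/\gamma_+}\big)+o(1).\tag{4}$$
*In both cases $\mathcal E_N(\hat f)\ge c$.*

The main term in (4) is always below the Bayes loss $H_*=H_0(1-q)$. It vanishes for $d=1$ and is $O(1/d)$ in general. Since (b) is uniform in $\lambda$, it covers every data-dependent choice of ridge.

*Proof.* The best constant has training loss $H_0+o(1)$, and the smallest in-sample error of a constant is $H_0-H_*+o(1)$. Flat networks therefore satisfy
$$T\ge H_0-o(1),\qquad \mathcal E_N\ge H_0-H_*-o(1).$$
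By (1), networks that are not flat satisfy $r\ge(dL^2)^{-1/L}=1-o(1)$.

(a) Choose $\gamma<\gamma_-$ and $K>1/q$ such that $N^{\gamma/L}\ge K$ for large $N$. Since $K>1/q$, we can choose
$$\frac{H_*}{K-1}<\lambda<H_0-H_*.$$
Proposition 1 with $\epsilon=1/L$ gives
$$T(\hat f)+\lambda\hat r\le H_*+\lambda+o(1).\tag{5}$$
As $H_*+\lambda<H_0$, the minimum is not flat, so $\hat r\ge1-o(1)$. As $H_*+\lambda<\lambda K$, we have $\hat r\le N^{\gamma/L}$, so $T(\hat f)\ge H_*-o(1)$ by Proposition 3(3).

Thus (5) forces $\hat r\to1$ and $T(\hat f)\to H_*$. Since $L=O(\log N)$, (1) gives $\hat P\le N^{o(1)}$. Both errors then vanish by (2) and Proposition 3(1,4).

(b) Put $K_\pm=N^{\gamma_\pm/L}$, so that $K_+\le1/q-c$. Consider a minimum that is not flat. Then $\hat r\ge1-o(1)$ and $\lambda\le T(0)/\hat r=O(1)$.

Compare it with the best constant, which uses only the last bias, and with the network of Proposition 2 for arbitrarily small $\eta$. With $S=\min\{H_0,\lambda K_+\}$, we get $T(\hat f)+\lambda\hat r\le S+o(1)$. Since $\lambda\ge S/K_+$,
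$$T(\hat f)\le H_0\,(1-\hat r/K_+)_++o(1).\tag{6}$$
Inserting $\hat r\ge1-o(1)$ gives $T(\hat f)\le H_*-c$. Hence $\mathcal E_N(\hat f)\ge c$ by (3).

It also follows that $\hat r\ge K_--o(1)$. For $L\le\log^2N$ this is Proposition 3(3), and otherwise $K_-\to1$. Finally, $K_-/K_+=K_+^{-(1-\gamma_-/\gamma_+)}\ge q^{1-\gamma_-/\gamma_+}$, so (6) gives (4). ∎

In growing dimension the two bounds meet, and the critical sample size is $q^{-(1+o(1))L}$.

**Corollary 1.** *Let the inputs be i.i.d., let $d\to\infty$ with $\log d=o(\min\{L,\log N\})$, and let $f^*$ be a fixed function of finitely many coordinates. Then the conclusions of Theorem 1, other than the one on the test error, hold with $\gamma_-=\gamma_+=1$.*

*Proof.* Apply Propositions 1 and 2 to networks that read only the first $d_1$ coordinates, with $d_1$ fixed and arbitrarily large. The proof of Proposition 3(1) is uniform in $d$, and it implies 3(3) with $\gamma_-=1$ because $d=N^{o(1)}$. The dimension enters otherwise only through $(dL^2)^{-1/L}$, which still tends to $1$. ∎

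## 4 Learning and Rank Recovery below the Critical Depth

This section concerns regression.

### 4.1 Learning Curves

Put $\rho_\pm=N^{-\gamma_\pm/L}/L$.

**Theorem 2.** *(a) If $9\le L=O(\log N)$, then for all $\lambda>0$ every global minimum satisfies*
$$\mathcal E_N(\hat f)\ge c\,\rho_+^2.$$

*(b) For every $\epsilon\in(0,1)$ there is an $L_0$ with the following property. If $L_0\le L=o(\log N)$, then for a suitable deterministic $\lambda$ every global minimum satisfies*
$$\max\{\mathcal E_N(\hat f),\mathcal E(\hat f)\}\le\rho_-^{1-\epsilon}.$$
*If $f^*$ is the first coordinate of $x$, the bound improves to $\rho_-^{2-\epsilon}$.*

*Proof of (a).* Assume that $e=\|\hat f-f^*\|_N$ is below a small constant, since otherwise there is nothing to prove. Then $T(\hat f)\ge\tau^2/2$. Comparing with Proposition 2 for $\eta=\tau^2/4$ gives
$$\lambda\ge cN^{-\gamma_+/L}.\tag{7}$$
Since $f^*$ is not constant, we also have $\hat P\ge c$. By (J3), $\|W_L\|_F^2\ge\hat P^{2/L}\ge c$.

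The loss is stationary under rescaling of $(W_L,b_L)$. Therefore
$$c\mu\le\mu\big(\|W_L\|_F^2+\|b_L\|^2\big)=\langle y-\hat f,\hat f\rangle_N\le\langle\xi,f^*\rangle_N+e\big(\|\xi\|_N+\|f^*\|_N\big).$$
We have $\langle\xi,f^*\rangle_N\le N^{-1/2}\log N=o(\rho_+)$, because $\gamma_+/L\le4/9$. With (7), this gives $e\ge c\rho_+$. ∎

Part (b) is proved in Appendix C.2. At a large fixed depth, reaching in-sample error $\delta$ therefore takes $\delta^{-\Theta(L)}$ samples, both for a linear function and for an arbitrary Lipschitz function.

### 4.2 Exact Test Error in Dimension One

A network that fits noise could still be accurate away from the training inputs. In dimension one we can exclude this.

**Theorem 3.** *Let $d=m=1$, with grid inputs and bounded noise.*

*(a) Under the assumption of Theorem 1(b), all global minima for all $\lambda$ have $\mathcal E(\hat f)\ge c$. The threshold $4\log N/\log(1/q)$ is thus sharp for the test error.*

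*(b) Under the assumption of Theorem 1(a), if $f^*(x)=x$ then*
$$\inf_{\lambda,\hat f}\mathcal E(\hat f)=(1+o(1))\,\frac{12\,\tau^4}{L^2\,(N^{4/L}-1)^2}.$$

The proof is in Appendix C.3. It shows that the minimum starts to fit the noise at $\lambda\sim\tau^2/(N^{4/L}-1)$, and that just above this ridge its error is asymptotic to $12\mu^2$.

### 4.3 Rank Recovery

**Theorem 4.** *Let $f^*$ be an FPLF with $\mathrm{Rank}_Jf^*=\mathrm{Rank}_{BN}f^*=k\ge2$, and let $L\to\infty$. There are constants $c,C,\eta>0$ with the following properties.*

*(a) If $L\le c\sqrt{\log N}$, then for a suitable $\lambda$ all global minima satisfy $\|\hat f-f^*\|_\infty\to0$ and $\hat r=k+O(1/L)$. Moreover, $s_1\cdots s_k(J\hat f)\ge c$ at some point, while $s_{k+1}(J\hat f)\le e^{-cL}$ wherever $\hat f$ is differentiable.*

*(b) If $L\ge C\sqrt{\log N}$, then no global minimum, for any $\lambda$, has both $\mathcal E_N(\hat f)\le\eta$ and $\frac32\le\hat r\le k+1$.*

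The proof is in Appendix D. The square root arises because the power $1/L$ acts twice. Rejecting the noise requires $\lambda\gtrsim N^{-C/L}$. A rank one approximation with error below $\lambda$ then costs only $r\approx\lambda^{-C/L}\lesssim N^{C/L^2}$.

## 5 Practical Implications

The results above concern global minima. The same loss has much better local minima.

**Proposition 4.** *In either task, let $f^*$ be an FPLF with $\mathrm{Rank}_{BN}f^*=1$. For large enough $L$ and a suitable $\lambda$, the loss $\mathcal L_\lambda$ has a local minimum with $\mathcal E_N\le CL^{5/2}N^{-1/2}\log N$.*

*Proof.* By (J2), $f^*$ is represented with squared norm at most $L+C_0$. Minimize $\mathcal L_\lambda$ over the ball $\|\mathbf W\|^2\le L+C_0+1$, on which $P\le P_0=e^{(C_0+1)/2}$. Take $\mu=2\kappa(1+P_0)$.

The minimizer is admissible, so (2) and Proposition 3(1) give
$$\mathcal E_N+\mu\|\mathbf W\|^2\le\mu\big(L+C_0+\tfrac12\big).$$
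It is therefore interior to the ball, hence a local minimum, and it has the stated error. ∎

For these targets, a number of samples polynomial in $L$ suffices for an accurate local minimum, while accurate global minima require exponentially many. A training method that learns the target without fitting the noise beyond the critical depth cannot be finding global minima.

## 6 Conclusion

Weight decay charges label noise a rank of about $N^{\gamma/L}$. This produces three regimes:

- Up to depths of order $\sqrt{\log N}$, the target and its rank can both be recovered.
- Up to the critical depth, the target can still be learned, but slowly.
- Beyond the critical depth, no ridge separates signal from noise.

Three gaps remain. For fixed $d\ge2$, we have not closed the gap between $\gamma_-$ and $\gamma_+$. For a general target, the exponents in Theorem 2 differ by a further factor of two. Our lower bounds are proved for the test error only in the setting of Theorem 3; elsewhere they concern the in-sample error and do not exclude benign overfitting.

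## A Constructions

We use two properties of the inputs. Both are immediate for the grid.

**(D1)** Every Lipschitz $\phi$ satisfies $|\frac1N\sum_i\phi(x_i)-\int_\Omega\phi|\le \mathrm{Lip}(\phi)N^{-1/(d+3)}$.

For i.i.d. inputs, partition $\Omega$ into cubes of side $s\asymp N^{-1/(d+2)}$. The expected supremum over 1-Lipschitz $\phi$ is at most $C(s+\sqrt{s^{-d}/N})$. Markov's inequality concludes.

**(D2)** For every $\eta'>0$ there is a $\delta>0$ such that all but $\eta'N$ inputs are *isolated*, meaning at distance at least $\delta N^{-1/d}$ from every other input.

Indeed, the number of closer pairs has mean at most $C\delta^dN$ and variance $O(N)$.

We say that a shallow network $\sum_ja_j\sigma(w_j\cdot x+c_j)$ has *mass* $\sum_j\|a_j\|\,\|(w_j,c_j)\|$. If $u$ has mass at most $M$, then after rescaling its neurons, two layers of norm at most $\theta$ compute $\theta^2u/M$.

### A.1 Proof of Proposition 1

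Let $n=\lceil1/\epsilon\rceil$ and
$$s(t)=n^3\sum_{i=1}^{n-1}\big[\sigma(t-i/n+n^{-3})-\sigma(t-i/n)\big].$$
On $[0,1]$, this equals $\lfloor nt\rfloor$ outside a set of measure at most $n^{-2}$. Define
$$g(x)=n^{-d}\sum_{k=1}^dn^{k-1}s(x^{(k)})\in[0,1),$$
where $x^{(k)}$ is the $k$-th coordinate. Outside a set of measure at most $dn^{-2}$, $g$ assigns a distinct code to each cube of side $1/n$.

Let $h$ map each code to the value of $f^*$ at the center of its cube, and interpolate linearly between codes. Then $h\circ g$ is bounded by $\|f^*\|_\infty$, and $\mathcal E(h\circ g)\le C\epsilon^2$. Both $g$ and $h$ are shallow networks with at most $N$ neurons and mass at most $M=\epsilon^{-C}$. We take $M\ge e^2$.

A shallow network $u$ of mass at most $M$ has, for each $j\ge2$, a representation of depth $j$ and squared norm at most $2mjM^{2/j}$. To see this, take $\theta=M^{1/j}$ and compute $\theta^2u/M$ in two layers. If $j>2$, carry its positive and negative parts with gain $\theta$ per layer, and subtract them in the last layer.

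Take $j=\min\{\lfloor L/2\rfloor,\lceil\log M\rceil\}$. Join the representations of $g$ and $h$ by $L-2j$ scalar layers of weight $1$, which preserve $g\ge0$. This gives
$$r\le1+CM^{6/L}\,\frac{\log M}{L}\le\epsilon^{-C/L}.$$
The network is deterministic, bounded and $\epsilon^{-C}$-Lipschitz. Its noise term in (2) is $O_{\mathbb P}(N^{-1/2})$, and (D1) gives the bound on $T$. ∎

### A.2 Proof of Proposition 2

**Scalar codes.** Fix a polygonal curve $h:[0,1]\to\mathbb R^m$ with $h(0)=0$. In regression it passes through a fine net of a large ball. In classification it passes through a large multiple of each $e_k$.

For each isolated input, choose a code $t_i\in[0,1]$ minimizing the loss of $h(t_i)$. Set $t_i=0$ at the other inputs. By (D2), and the bounded empirical fourth moment of the regression labels, we can choose $h$ and $\delta$ independently of $N$ so that the outputs $h(t_i)$ have training loss at most $\eta$.

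For scalar labels $|y_i|\le Y$ on the grid, every input is isolated. There we use $h(t)=Y(2t-1)$ instead, and the loss is zero.

**Interpolating the codes.** Let $\psi$ be a smooth function supported in the open unit ball, with $\psi(0)=1$. Put $a=\delta N^{-1/d}/2$ and $G(x)=\sum_it_i\psi((x-x_i)/a)$. The nonzero terms have disjoint supports, and $G(x_i)=t_i$.

For integer $s$ we get $\|G\|_{H^s}\le C\sqrt{Na^d}\,a^{-s}$. The bound extends to half-integers by Cauchy–Schwarz on the Fourier side. In particular,
$$\|G\|_{H^{(d+3)/2}}\le CN^{\gamma_+/2}.$$

This Sobolev norm controls the mass (Mao et al., 2024), and we recall why. Fourier inversion in polar coordinates gives
$$G(x)=\int_{S^{d-1}}G_w(w\cdot x)\,dw,\qquad G_w(t)=c_d\int_{\mathbb R}\hat G(zw)|z|^{d-1}e^{izt}\,dz .$$
By Plancherel, $\int\|G_w\|_{H^2(\mathbb R)}^2dw\le C\|G\|^2_{H^{(d+3)/2}}$. For $|t|\le D=\sqrt d$,
$$G_w(t)=G_w(-D)+G_w'(-D)\,\sigma(t+D)+\int_{-D}^DG_w''(z)\,\sigma(t-z)\,dz .$$
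Thus on $\Omega$, $G$ is a mixture of neurons of total mass at most $M=CN^{\gamma_+/2}$. By Carathéodory's theorem in $\mathbb R^N$, some network $g$ with $N+1$ neurons and mass at most $M$ satisfies $g(x_i)=t_i$ for all $i$.

**Spreading the mass over the layers.** Write $h(t)=h(0)+\sum_ka_k\sigma(t-c_k)$ with $c_k\in[0,1]$ and $a_k\ne0$. Set $A=\max\{1,\sum_k\|a_k\|\}$ and $\theta=(AM)^{1/L}\ge1$.

Two layers of norm at most $\theta$, followed by $L-4$ scalar layers of weight $\theta$, compute $z=Ag/\theta^2$ on the data. Layer $L-1$ has the neurons
$$\sigma\big(\omega_k(z-Ac_k/\theta^2)\big),\qquad \omega_k=\theta\sqrt{\|a_k\|/A}.$$
The last layer has columns $\theta^2a_k/(A\omega_k)$ and bias $h(0)$. The output at $x_i$ is $h(t_i)$, and
$$\|\mathbf W\|^2\le L\theta^2+A^2+\|h(0)\|^2\le L\theta^2e^{C/L}.$$
Hence $r\le(C_\eta N^{\gamma_+})^{1/L}$. ∎

## B Proof of Proposition 3

Write $f=f_{\mathbf W}$. We first show that admissibility gives
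$$\|f\|_\infty\le C(1+\sqrt d\,P).\tag{8}$$
In regression, this follows from $\|f\|_N\le2\|y\|_N\le C$.

In classification, each class has at least $cN$ samples, and hence one with loss at most $C$. All differences of logits are therefore at most $C+2\sqrt dP$ on $\Omega$. We obtain (8) after subtracting a constant multiple of $(1,\dots,1)$, which changes none of the quantities in the proposition.

**Item 4** follows from (8) and (D1).

**Item 1.** We use Theorem 2 of Golowich et al. (2018). Consider scalar-valued, bias-free ReLU networks of depth $L$ on $[-1,1]^n$ whose weight matrices have rows of $\ell_1$-norm at most $1$. This class has empirical Rademacher complexity at most $2\sqrt{(L+1+\log n)/N}$.

If $P>0$, represent $(f-f(0))/P$ with $\|W_\ell\|_F=1$ for all $\ell$. Whenever a hidden pre-activation has constant sign on $\Omega$, shift its bias until it touches zero, and compensate in the next layer. Each hidden pre-activation now vanishes somewhere, and its Lipschitz constant is at most the norm of its row. Hence $\|\tilde\alpha_\ell\|\le\sqrt d$ on $\Omega$, and $\|b_\ell\|\le2\sqrt d$ for all $\ell$.

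Define $p_0=(1,\dots,1)$ and $p_\ell=|W_\ell|p_{\ell-1}+|b_\ell|$, with entrywise absolute values. Then $\|p_L\|\le3L\sqrt d$. Divide each neuron by its entry of $p_\ell$, discarding neurons whose entry is zero, and carry the constant $1$ as an extra neuron. Each coordinate of $(f-f(0))/(3L\sqrt d\,P)$ then belongs to the class above, with $n=d+1$.

Given the inputs, the $\zeta_i$ are independent and centered, and $\mathbb E\max_i\|\zeta_i\|\le C\sqrt{\log N}$. Symmetrization and contraction give
$$\mathbb E\sup_{\mathbf W:P>0}\frac{|\langle\zeta,f-f(0)\rangle_N|}{P}\le CdL^{3/2}\sqrt{\frac{\log N}{N}},$$
with $C$ independent of $d$. Both $\frac1N\sum_i\zeta_i$ and $\langle\zeta,f^*\rangle_N$ are $O_{\mathbb P}(N^{-1/2})$. Markov's inequality and (8) complete the proof.

**Item 2.** For a scalar FPLF $u$ on $[0,1]$, let
$$I(u)=|u'(0)|+\mathrm{TV}(u')+|u'(1)|.$$
This is the variation of the list of slopes of $u$, with a zero added at each end. We claim that $I(\sigma(u))\le I(u)$. Monotonicity of this kind underlies the depth saturation theorem of Nakhleh & Nowak (2026).

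The ReLU replaces by $0$ the block of slopes on each maximal interval where $u<0$. If the interval reaches an end of $[0,1]$, this amounts to deleting the block. Otherwise the block starts negative and ends positive, so a zero can be inserted into it without changing the variation, and the other entries can then be deleted. Deleting entries never increases the variation, which proves the claim.

Since $I$ is a seminorm that vanishes on constants, layer $\ell$ multiplies the Euclidean norm of the vector of values of $I$ by at most $\|W_\ell\|_F$. The input has $I=2$, so every coordinate satisfies
$$I(f_k)\le2P.\tag{9}$$

The class $\{\|u\|_\infty+I(u)\le1\}$ has sup-norm entropy $O(\epsilon^{-1/2})$ (Birman & Solomjak, 1967). For a bounded class with entropy $O(\epsilon^{-a})$, $a<2$, and independent, centered, uniformly sub-Gaussian noise, the supremum of $\sqrt N|\langle\zeta,u\rangle_N|/\|u\|_N^{1-a/2}$ is bounded in probability (van de Geer, 2000, Lemma 8.4). By homogeneity, each coordinate $\zeta^{(k)}$ satisfies, uniformly in $u$,
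$$|\langle\zeta^{(k)},u\rangle_N|\le O_{\mathbb P}(N^{-1/2})\,\|u\|_N^{3/4}\,\big(\|u\|_\infty+I(u)\big)^{1/4}.\tag{10}$$
Item 2 follows from (8), (9), (10) and $\|f\|_N\le C$.

**Item 3.** Here $P\le N^{\gamma/2}$. For $d\ge2$, combine (2) with item 1. For regression with $d=1$, combine (2) with item 2.

For classification with $d=1$, put $\tilde f_k=\max\{f_k-\max_jf_j,\,-\log N\}$. Then $T(\tilde f)\le T(f)+m/N$ and $\|\tilde f_k\|_\infty\le\log N$. Since $\max\{a,b\}=a+\sigma(b-a)$, we also have $I(\tilde f_k)\le CP$. Now apply (10) and (2) to $\tilde f$. ∎

## C Learning Curves

### C.1 Linear Targets

**Lemma 1.** *Let $f^*(x)=x^{(1)}$ and $L=O(\log N)$. Suppose that $\mu\to0$ and $\mu^2N^{1/(d+3)}\to\infty$. If global minima satisfy $\hat P\le2$ and $\mathcal E(\hat f)\to0$, then both $\mathcal E(\hat f)$ and $\mathcal E_N(\hat f)$ equal $(12+o(1))\mu^2$.*

*Proof.* Let $t=(1-\hat P)_+$. If $t>0$, then $f^*-\hat f$ has slope at least $t$ in the first coordinate. Hence
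$$\mathcal E(\hat f)\ge t^2/12.\tag{11}$$
In particular $t\to0$, and $L\hat r\ge L(1-t)^{2/L}\ge L-2t-2t^2$.

With $s=12\mu$, the function $(1-s)x^{(1)}+s/2$ has test error $12\mu^2$. A scalar chain represents it with squared norm $L(1-s)^{2/L}+s^2/4\le L-2s+s^2/4$.

We compare $\hat f$ with this network. By Proposition 3 and (D1), all sampling errors are $o(\mu^2)$. Rearranging gives
$$\Big(\mathcal E(\hat f)-\frac{t^2}{12}\Big)+\frac{(t-12\mu)^2}{12}\le2\mu t^2+o(\mu^2).$$
Both terms on the left are nonnegative. It follows that $t=O(\mu)$, then that $t\sim12\mu$, and finally that $\mathcal E(\hat f)\sim12\mu^2$. Proposition 3(4) gives the same for $\mathcal E_N$. ∎

### C.2 Proof of Theorem 2(b)

Let $\gamma=(1-\epsilon/3)\gamma_-$ and $\lambda=C_1N^{-\gamma/L}$, where $C_1=\|f^*\|_\infty^2+\tau^2+1$. Then $\lambda\to0$ and $\mu\le C_1\rho_-^{1-\epsilon/3}$.

We have $\hat r\le T(0)/\lambda\le N^{\gamma/L}$. By Proposition 3(1,2), the noise term of $\hat f$ in (2) is at most $N^{-c}$. Since $\mu\ge N^{-4/L}/L$, we can choose $L_0$ so that every term of the form $\mu^{-C}N^{-c}$ below is $o(\mu^2)$.

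Comparing with Proposition 1 at accuracy $\sqrt\mu$ gives
$$\mathcal E_N(\hat f)+\lambda\hat r\le\lambda\mu^{-C/L}+C\mu.\tag{12}$$
The right side tends to zero. Hence $\hat P\ge c$ and $\hat r\ge1-C/L$. Using $e^u-1\le ue^u$, we obtain
$$\mathcal E_N(\hat f)\le\lambda(\mu^{-C/L}-1)+C\mu\le C\mu^{1-C/L}\log(1/\mu).$$
For $L_0$ large, this is $o(\rho_-^{1-\epsilon})$. Inequality (12) also gives $\hat P\le C\mu^{-C}$, so Proposition 3(4) transfers the bound to the test error.

If $f^*(x)=x^{(1)}$, compare instead with $f^*$ itself, which has $r=1$. This gives $\hat r\le1+N^{-c}/\lambda$, and so $\hat P\le2$. By Lemma 1, both errors are $O(\mu^2)=o(\rho_-^{2-\epsilon})$. ∎

### C.3 Proof of Theorem 3

We first show that for each $\eta>0$, global minima satisfy
$$T(\hat f)\le\tau^2-\eta\quad\Longrightarrow\quad\mathcal E(\hat f)\ge c_\eta.\tag{13}$$
As in Rakhlin & Zhai (2019), the reason is that a bound on the norm prevents narrow spikes.

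Proposition 2 with zero loss gives $\hat P\le CN^2$ for every $\lambda$. By (9), $I(\hat f)\le CN^2$. For $\delta<1$, let $Q_i$ be the interval of length $\delta/N$ centered at $x_i$. The value $\hat f(x_i)$ differs from the average of $\hat f$ on $Q_i$ by at most $(\delta/N)\mathrm{TV}_{Q_i}(\hat f')$.

Put $u=\hat f-f^*$. Summing over the disjoint intervals $Q_i$ gives
$$\frac1N\sum_i|u(x_i)|\le\frac{\sqrt{\mathcal E(\hat f)}}{\delta}+C\delta .$$
By (2), $\langle\zeta,u\rangle_N\ge\eta-o(1)$. Since the noise is bounded, the left side is at least $c\eta$. Taking $\delta$ small proves (13).

Part (a) follows from (13) and Theorem 1(b), since flat networks have test error at least $\mathrm{Var}f^*-o(1)$.

For part (b), put $\lambda_c=\tau^2/(N^{4/L}-1)$. The assumption says that $\limsup\lambda_c<1/12$. In particular $N^{4/L}$ is bounded away from $1$. Fix a small $\eta>0$.

**Small ridges.** Let $\lambda\le(1-\eta)\lambda_c$. If $\hat P\le1/2$, then $\mathcal E(\hat f)\ge1/48$ by (11). Otherwise, Proposition 2 gives
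$$T(\hat f)\le\lambda\big((CN^4)^{1/L}-2^{-2/L}\big)\le(1-\eta+o(1))\tau^2,$$
and $\mathcal E(\hat f)\ge c$ by (13).

**Large ridges.** Let $\lambda\ge(1-\eta)\lambda_c$, and suppose that $\hat P=uN^2>2$. Comparing with $f^*$ and using Proposition 3(2),
$$\lambda(\hat P^{2/L}-1)\le T(f^*)-T(\hat f)\le2Zu^{1/4}.\tag{14}$$
For $0<a\le b$ we have $\frac{e^a-1}{e^b-1}\ge\frac abe^{a-b}$. If $u\le1$ and $L\ge32$, this gives
$$\frac{\hat P^{2/L}-1}{N^{4/L}-1}\ge\frac{\log2}{\log2+\log(1/u)}\,u^{2/L}\ge cu^{1/8}.$$
Thus (14) forces $u\ge cZ^{-8}$. Since $L\to\infty$, we get $u^{2/L}\ge1-o(1)$. The first inequality in (14) then yields
$$T(f^*)-T(\hat f)\ge(1-o(1))\,\tau^2\lambda/\lambda_c .$$
This is impossible when $\lambda=(1+\eta)\lambda_c$. For any $\lambda\ge(1-\eta)\lambda_c$, it implies $\mathcal E(\hat f)\ge c$ by (13).

**Lower bound.** By the two cases above, minima with vanishing test error have $\lambda\ge(1-\eta)\lambda_c$ and $\hat P\le2$. They are not flat, so $\lambda=O(1)$ and $\mu\to0$. Also $\mu\ge N^{-o(1)}$. Lemma 1 gives
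$$\mathcal E(\hat f)\ge(12-o(1))(1-\eta)^2(\lambda_c/L)^2.$$

**Upper bound.** Take $\lambda=(1+\eta)\lambda_c\le1/12-c$. Then $\hat P\le2$, and comparing with $f^*$ gives $\mathcal E(\hat f)+\lambda\hat r\le\lambda+o(1)$. By (11), $\hat P\ge c$. Hence $\hat r\ge1-o(1)$ and $\mathcal E(\hat f)\to0$. Lemma 1 gives
$$\mathcal E(\hat f)=(12+o(1))(1+\eta)^2(\lambda_c/L)^2.$$
Letting $\eta\to0$ completes the proof. ∎

## D Proof of Theorem 4

**(a)** Assume $L^2\le\log N/(2d\log k)$. Take $\lambda=C_1N^{-1/(2L)}$, with $C_1$ as in Appendix C.2. Then $\hat r\le N^{1/(2L)}$, so $\hat P\le N^{1/4}$. By (J2), (2) and Proposition 3(1),
$$\mathcal E_N(\hat f)+\lambda\hat r\le\lambda(k+C/L)+N^{-1/5}.$$
Since $\lambda=N^{-o(1)}$, we get $\hat r\le k+C/L$ and $\hat P\le Ck^{L/2}$. Proposition 3(4) then gives $\mathcal E(\hat f)\le C\lambda\le Ck^{-dL}$.

The function $\hat f-f^*$ is $Ck^{L/2}$-Lipschitz. If its norm exceeded a fixed $\delta>0$ somewhere, its squared integral would be at least $c_\delta k^{-dL/2}$. Therefore $\|\hat f-f^*\|_\infty\to0$.

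Choose an open region where $f^*(x)=Ax+b$ with $\mathrm{Rank}A=k$. Inside it, choose a $k$-dimensional disc $\Delta$ parallel to the row space of $A$. Let $\pi$ be the orthogonal projection onto the image of $A$.

By Brouwer's theorem and uniform convergence, $\pi\hat f(\Delta)$ contains the ellipsoid $\pi f^*(\Delta)$ shrunk by half about its center. Comparing volumes, some linear piece of $\hat f$ has $s_1\cdots s_k(J\hat f)\ge c$. By (J1),
$$\hat r\ge k\,c^{2/(kL)}\ge k-C/L.$$
Also by (J1), $s_{k+1}(J\hat f)\le(\hat r/(k+1))^{L/2}\le e^{-cL}$.

**(b)** Suppose that $\mathcal E_N(\hat f)\le\eta$ and $\hat r\le k+1$. For small $\eta$, the argument for (7) gives $\lambda\ge\lambda_0=cN^{-4/L}$. Note that $\lambda_0=N^{-o(1)}$. We claim that
$$T(\hat f)\ge T(f^*)-\lambda_0/8.$$
If $N^{1/(2L)}\ge k+1$, then $\hat P\le N^{1/4}$ and $L\le\log N$, so the claim follows from Proposition 3(1). Otherwise $\lambda_0\ge c(k+1)^{-8}$, and the claim follows from (3) when $\eta$ is small enough.

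Now apply Proposition 1 with $\epsilon$ a small constant multiple of $\sqrt{\lambda_0}$. It gives a network with $T\le T(f^*)+\lambda_0/8$ and
$$r\le\exp\Big(\frac{C\log N}{L^2}+\frac CL\Big).$$
When $L/\sqrt{\log N}$ exceeds a large enough constant, this is at most $9/8$. Global optimality then gives
$$\hat r\le\frac98+\frac{\lambda_0}{4\lambda}\le\frac{11}8<\frac32.$$
∎
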